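# A Reduction of the Minimum Weight Bibranching Problem to Bipartite Matching

Claude

*Autonomous unpublished manuscript*

**Abstract** Suppose that the nodes of a digraph are split into two parts $S$ and $T$. An arc set is a *bibranching* if its arcs lead from every node of $S$ to $T$, and from $S$ to every node of $T$. For $n$ nodes, $m$ arcs ($n \le m \le n^2$), and non-negative integer weights bounded by $W$, Babenko proved that a minimum weight bibranching can be found in $O(m\sqrt n\,\log n\log(nW))$ time.

We give a short proof of the stronger bound $O(m\sqrt n\,\log(nW))$ under the same assumptions. Two runs of the classical arborescence algorithm reduce the problem, in $O(m\log n)$ time, to a single assignment problem with $O(n)$ nodes, $O(m)$ edges, and costs bounded by $W$.

**Keywords** Bibranching · Arborescence · Laminar family · Assignment problem · Weight scaling

## 1 Introduction

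We write $VG$ for the node set and $AG$ for the arc set of a digraph $G$, and put $n := |VG|$, $m := |AG|$. For a function $f$ and a subset $A$ of its domain, $f(A)$ means $\sum_{a\in A} f(a)$.

Let $VG = S \sqcup T$ with both parts non-empty. Call $B \subseteq AG$

- an *$S$-connector* if every node of $S$ can reach $T$ along arcs of $B$;
- a *$T$-connector* if every node of $T$ can be reached from $S$ along arcs of $B$.

A set with both properties is a *bibranching*, a notion due to Schrijver [13]. We consider the following problem:

(BB) For given $G$, $S$, $T$, and $w\colon AG \to \{0,1,\dots,W\}$, minimize $w(B)$ over all bibranchings $B$.

As in [1], we assume $n \le m \le n^2$. We also take $W \ge 1$ and charge unit time for arithmetic on $O(\log(nW))$-bit integers.

Problem (BB) contains the minimum weight arborescence problem (when $|S|=1$) and the minimum weight bipartite edge cover problem (when all arcs go from $S$ to $T$). Keijsper and Pendavingh [10] solved it in $O(\min(|S|,|T|)(m+n\log n))$ time. It also reduces to weighted matroid intersection, see [14], and to valuated matroid intersection [15].

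Babenko [1] obtained the bound $O(m\sqrt n\,\log n\log(nW))$ by weight scaling. His algorithm keeps dual variables on a laminar family that changes throughout the computation. Sets are contracted and expanded between augmentations, and the family is repaired at each scale. This accounts for much of the length of the proof.

We show that the laminar family can be computed once, before any scaling. Run the arborescence algorithm separately on $S$ and on $T$, and read the resulting dual variables as penalties. Then (BB) amounts to choosing some $S$–$T$ arcs and paying the penalty of each set that they miss. Since the sets form a laminar family, this is an assignment problem. The result is a deterministic $O(m\sqrt n\,\log(nW))$-time algorithm for (BB), which implies the main theorem of [1].

Several ingredients come from earlier work. The arborescence algorithm and its duals are due to Chu and Liu [5], Edmonds [7], and Fulkerson [8]; we use the implementation of Tarjan [16]. Lemma 2 extends its usual expansion phase [4] to many roots. That one contraction phase serves every choice of a single root is well known, see [18]. The idea of fixing the $S$–$T$ arcs first appears in Takazawa [15] and Murota and Takazawa [11], the works closest to our argument. They show that the cost of completing these arcs is an $M^\natural$-convex function. Our contribution is an explicit formula for the completion cost and the resulting reduction to matching, which we have not seen elsewhere.

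The bound we need for the assignment problem is due to Gabow and Tarjan [9]. To keep the paper self-contained we prove it too, following Orlin and Ahuja [12], who combine the auction method of Bertsekas [2] with shortest paths. Only Dijkstra's algorithm and textbook data structures are used without proof.

Section 2 recalls the arborescence algorithm. Section 3 gives the reduction; a reader who accepts [9] and [16] may stop there. Sections 4 and 5 describe and analyze the assignment algorithm. Section 6 lists the data structures, and Sect. 7 contains closing remarks.

## 2 Preliminaries

A bibranching exists if and only if $AG$ is one. This can be tested in linear time, and we assume it from now on.

An arc *covers* a set $X \subseteq S$ if it leaves $X$, and it covers a set $X \subseteq T$ if it enters $X$. An arc set covers $X$ if one of its arcs does. A bibranching covers all non-empty subsets of $S$ and of $T$. An $S$–$T$ arc covers such a subset exactly when it has an end in it.

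The following procedure, called GROW, is the first phase of the arborescence algorithm with $S$ acting as the root. It produces sets $X_i \subseteq T$, arcs $a_i$, and numbers $\pi(X_i)$. Put $A_i := \{a_1,\dots,a_i\}$, so that $A_0=\emptyset$. Iteration $i=1,2,\dots$ has two steps.

1. Pick a strong component $X_i \subseteq T$ of $(VG, A_{i-1})$ that is not covered by $A_{i-1}$. If there is none, put $k := i-1$ and stop.
2. Among the arcs $a \in AG$ covering $X_i$, let $a_i$ be one with the least *reduced weight*
$$w(a) - \sum\bigl(\pi(X_j) : j<i,\ a \text{ covers } X_j\bigr),$$
and let $\pi(X_i)$ be this least value.

The arcs $a_i$ are distinct, since $a_i$ covers $X_i$ and $A_{i-1}$ does not. Put $\mathcal L_T := \{X_1,\dots,X_k\}$.

**Lemma 1** GROW *stops with $k<2|T|$, and its output has the following properties:*

(D1) *If $i<j$, then $X_i \subsetneq X_j$ or $X_i\cap X_j=\emptyset$.*

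(D2) *$A_k$ is a $T$-connector, and $\mathcal L_T$ contains all singletons of $T$.*

(D3) *The values of $\pi$ lie in $\{0,\dots,W\}$. Each arc $a$ obeys*
$$\sum\bigl(\pi(X) : X\in\mathcal L_T,\ a \text{ covers } X\bigr) \le w(a),$$
*with equality if $a\in A_k$.*

*Proof* Adding arcs can only merge strong components. Also $X_i\ne X_j$ for $i<j$, since $a_i$ covers $X_i$ but not $X_j$. This proves (D1). Thus the sets are distinct members of a laminar family, and there are fewer than $2|T|$ of them.

No arc of $A_k$ has its head in $S$, so each strong component of $(VG,A_k)$ lies in $S$ or in $T$. Each component in $T$ is entered by an arc of $A_k$. The digraph of components is acyclic, so following entering arcs backwards leads to $S$. Hence $A_k$ is a $T$-connector. For $v\in T$, let $a_i$ be the first selected arc with head $v$. No arc of $A_{i-1}$ enters $v$, so $X_i=\{v\}$. This proves (D2).

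By the choice of $\pi(X_i)$, reduced weights stay in $\{0,\dots,W\}$. That of $a_i$ is zero from the end of iteration $i$ onwards. This proves (D3). □

Reversing all arcs and exchanging $S$ with $T$, we likewise obtain a family $\mathcal L_S$ of subsets of $S$ with values $\pi$. Put $\mathcal L := \mathcal L_S\cup\mathcal L_T$. The two runs are independent and both start from $w$, so (D3) holds for each side separately.

The *children* of $X\in\mathcal L$ are the maximal members of $\mathcal L$ properly contained in $X$. By (D1) and (D2), they partition $X$ when $|X|>1$, and each set has at most one parent.

## 3 Algorithm

For a set $F$ of $S$–$T$ arcs, define the *penalty*
$$\rho_T(F) := \sum\bigl(\pi(X) : X\in\mathcal L_T,\ F\text{ does not cover }X\bigr).$$
Define $\rho_S(F)$ in the same way, and put
$$\varphi(F) := w(F)+\rho_S(F)+\rho_T(F).$$

The main observation is that every $F$ can be completed at the price of its penalty, although $\pi$ was computed with no knowledge of $F$.

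**Lemma 2** *For each set $F$ of $S$–$T$ arcs there is a set $C\subseteq A_k$ such that $F\cup C$ is a $T$-connector and $w(C)\le\rho_T(F)$.*

*Proof* Construct $C$ by the following procedure, called SELECT. Start with $C:=\emptyset$. For $i=k,\dots,1$, add $a_i$ to $C$ unless some arc of the current $F\cup C$ has its head in $X_i$. Below, $C$ denotes the final set.

First we bound the weight. Suppose that $a_j\in C$ covers $X_i$. Then $i\le j$, since $A_{i-1}$ does not cover $X_i$. Both $X_i$ and $X_j$ contain the head of $a_j$, so $X_i\subseteq X_j$. Since $a_j$ was added, no arc of $F$ and no arc $a_l\in C$ with $l>j$ has its head in $X_i$. Hence each set of $\mathcal L_T$ is covered by at most one arc of $C$, and by none if $F$ covers it. Summing the equalities in (D3) over $C$ gives $w(C)\le\rho_T(F)$.

Next we show by downward induction that each $B_i := F\cup C\cup A_i$ is a $T$-connector. The case $i=k$ follows from (D2), and the case $i=0$ is our goal. Let $B_i$ be a $T$-connector, $i \ge 1$. We may assume $a_i\notin C$, as otherwise $B_{i-1}=B_i$. It suffices to reach some node of $X_i$ from $S$ in $B_{i-1}$. Indeed, $X_i$ is strongly connected by $A_{i-1}$, so the head of $a_i$ is then reached as well, and $a_i$ is not needed.

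If an arc of $F$ has its head in $X_i$, that arc is the required path. Otherwise $X_i$ contains the head of some $a_j\in C$ with $j>i$, and so $X_i\subset X_j$. The only arc of $B_i$ entering $X_j$ is $a_j$: the arcs of $A_{j-1}$ are excluded by GROW, while those of $F$ and $C - A_j$ are excluded by SELECT. Take a path in $B_i$ from $S$ to $X_j$ and stop it at its first node in $X_j$. Its last arc is $a_j$, so it ends in $X_i$. It avoids $a_i$, because $a_i \neq a_j$ and the head of $a_i$ lies in $X_j$. Thus the path lies in $B_{i-1}$. □

**Lemma 3** (i) *Each set $F$ of $S$–$T$ arcs is contained in a bibranching of weight at most $\varphi(F)$.*

(ii) *For each bibranching $B$ there is a set $F$ of pairwise node-disjoint $S$–$T$ arcs with $\varphi(F)\le w(B)$.*

*Proof* For (i), apply Lemma 2 on both sides and add the two resulting sets to $F$.

For (ii), first let $F$ consist of all $S$–$T$ arcs of $B$. Each member of $\mathcal L$ not covered by $F$ is covered by an arc of $B-F$. Such an arc covers sets on at most one side, so (D3) gives $\rho_S(F)+\rho_T(F)\le w(B-F)$. Therefore $\varphi(F)\le w(B)$.

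Suppose that $a\in F$ shares its tail with another arc of $F$. Deleting $a$ leaves $\rho_S(F)$ unchanged and, by (D3), raises $\rho_T(F)$ by at most $w(a)$. So $\varphi(F)$ does not increase. A shared head is treated symmetrically. Repeat until the arcs are node-disjoint. □

It remains to minimize $\varphi$. Form an undirected graph $H$ with a *main* node $X$ and a *spare* node $X'$ for each $X\in\mathcal L$. Its edges and their costs $c$ are:

(E1) an edge of cost $w(a)$ between the main nodes $\{s\}$ and $\{t\}$, for each $S$–$T$ arc $a=(s,t)$;

(E2) an edge $XX'$ of cost $\pi(X)$, for each $X\in\mathcal L$;

(E3) an edge $XY'$ of cost $0$, for each $X\in\mathcal L$ and each child $Y$ of $X$.

The graph is bipartite: one part consists of the main nodes of $\mathcal L_S$ and the spare nodes of $\mathcal L_T$. Call a matching in $H$ *full* if it matches all main nodes.

**Lemma 4** (i) *Let $M$ be a full matching, and let $F$ be the set of arcs given by its edges of type* (E1). *Then $\varphi(F)\le c(M)$.*

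(ii) *For each set $F$ of pairwise node-disjoint $S$–$T$ arcs there is a full matching of cost $\varphi(F)$.*

*Proof* For (i), it suffices to show that $XX'\in M$ whenever $F$ does not cover $X$. Use induction on $|X|$. No child $Y$ of $X$ is covered by $F$, so each such $Y'$ is matched to $Y$. Thus $X$ is not matched by an edge of type (E3). Nor is it matched by an edge of type (E1), since $F$ does not cover $X$. Only $XX'$ remains.

For (ii), take the edges of type (E1) given by $F$, and the edge $XX'$ for each set $X$ not covered by $F$. Every covered set $X$ with $|X|>1$ has a covered child; choose one, say $Y$, and take $XY'$. Each main node now meets exactly one chosen edge. A spare node $Y'$ can be used only by $Y$ if $Y$ is uncovered, and only by the parent of $Y$ if $Y$ is covered. So we have a full matching, and its cost is $\varphi(F)$. □

We pass to perfect matchings by the standard doubling. Let $H^*$ consist of two copies of $H$, with each spare node joined to its twin by an edge of cost $0$. This graph is bipartite (exchange the parts in the second copy), and its edges of type (E2) form a perfect matching. A perfect matching of $H^*$ induces a full matching in each copy. Conversely, any full matching, taken in both copies, extends to a perfect one at no cost. Hence a minimum cost perfect matching of $H^*$ induces a minimum cost full matching of $H$.

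The whole algorithm is as follows.

1. Run GROW on both sides and build $H^*$.
2. Find a minimum cost perfect matching of $H^*$. Let $F$ be the set of arcs given by its edges of type (E1) in the first copy.
3. Run SELECT for $F$ on both sides, and output $F$ together with the selected arcs.

**Theorem 1** *The output of steps 1–3 is an optimal solution to* (BB).

*Proof* Let $B$ be the output and $M$ be the full matching induced in the first copy. By Lemmas 3(i) and 4(i), $B$ is a bibranching and $w(B)\le\varphi(F)\le c(M)$. For any bibranching $\hat B$, Lemmas 3(ii) and 4(ii) give a full matching of cost at most $w(\hat B)$. Hence $c(M)\le w(\hat B)$. □

## 4 Scaling Step

We now carry out step 2 by the method of [12]. Let $U$ and $V$ be the parts of $H^*$. They have the same size $N=2|\mathcal L|<4n$. There are at most $2m+10n$ edges, with costs in $\{0,\dots,W\}$. Edges are written as $uv$ with $u\in U$ and $v\in V$. For edge costs $g$ and integer node *potentials* $p$, put
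$$g_p(uv):=g(uv)-p(u)+p(v).$$
Passing from $g$ to $g_p$ changes the costs of all perfect matchings by the same amount.

Let $l$ be the number of binary digits of $(N+1)W$, and put $c^i:=\lfloor (N+1)c/2^{l-i}\rfloor$ for $0\le i\le l$. We perform $l$ scaling steps. After step $i$ we have non-negative *working costs* $g$, obtained from $c^i$ by applying potentials, and a perfect matching with $g\le1$ on each of its edges. For $i=0$, take $g:=0$ and any perfect matching.

Step $i$ begins by setting $g:=2g+(c^i-2c^{i-1})$. The term in parentheses is $0$ or $1$ on each edge. So $g\ge0$, and the previous perfect matching now costs at most $3N$. We then start from $M:=\emptyset$ and $p:=0$. Calling a node *free* if the matching $M$ misses it, we maintain two properties:

(P1) $g_p\ge0$ on all edges, and $g_p\le1$ on the edges of $M$.

(P2) $p\ge0$, and $p(v)=0$ for each free $v\in V$.

The *auction stage* runs while there is a free node $u\in U$ with $p(u)<\sqrt N$. If some edge $uv$ has $g_p(uv)=0$, put it into $M$, remove the former edge of $M$ at $v$ (if any), and raise $p(v)$ by 1. Otherwise raise $p(u)$ by 1.

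The *path stage* then repeats the following until $M$ is perfect. Direct the edges outside $M$ from $U$ to $V$, with lengths $g_p$. Direct the edges of $M$ from $V$ to $U$, with length 0. Let $d(x)$ be the distance to $x$ from the set of free nodes of $U$. Find a shortest path $P$ from this set to the set of free nodes of $V$, and let $D$ be its length. Such a path exists because $H^*$ has a perfect matching. Put $\hat d:=\min(d,D)$ and raise each $p(x)$ by $D-\hat d(x)$. Then augment $M$ along $P$.

The scaling step ends by setting $g:=g_p$.

**Lemma 5** *Properties* (P1) *and* (P2) *hold after each iteration of either stage, and also just before each augmentation.*

*Proof* Potentials never decrease, a matched node of $V$ stays matched, and the potential of a free node of $V$ is never raised. This gives (P2).

In the auction stage, raising $p(v)$ lowers no value of $g_p$, and the only edge of $M$ at $v$ gets the value 1. We raise $p(u)$ only when $u$ is free and all edges at $u$ have $g_p\ge1$. So (P1) is kept.

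In the path stage, $g_p(uv)$ changes by $\hat d(u)-\hat d(v)$. If $uv\in M$, then $u$ can be reached only through $v$, so $d(u)=d(v)$ and the change is zero. If $uv\notin M$, then before the change $\hat d(v)\le\hat d(u)+g_p(uv)$, with equality on $P$. Hence the new value is non-negative, and it is zero for the edges about to enter $M$. □

**Lemma 6** *The matching $M$ found by the last scaling step has minimum cost with respect to $c$.*

*Proof* For any perfect matching $\hat M$ we have
$$(N+1)\bigl(c(M)-c(\hat M)\bigr)=g(M)-g(\hat M)\le N.$$
Since $c$ is integral, $c(M)\le c(\hat M)$. □

## 5 Complexity Analysis

**Lemma 7** *A scaling step takes $O(m\sqrt n)$ time.*

*Proof* Suppose that (P1) and (P2) hold. Summing $g_p\ge0$ over the previous perfect matching gives $p(U)-p(V)\le3N$. Each $uv\in M$ has $p(u)-p(v)=g(uv)-g_p(uv)\ge-1$, and the free nodes of $V$ have zero potential. Therefore
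$$\sum\bigl(p(u) : u\in U\text{ is free}\bigr)\le4N. \tag{5.1}$$

Consider the auction stage. While $p(u)$ is fixed, the values of $g_p$ at $u$ do not decrease, and an edge just put into $M$ has a positive value. So one pass through the edge list of $u$, resumed whenever $u$ is processed, suffices for each value of $p(u)$. Each list is traversed at most $\lceil\sqrt N\rceil$ times. With the eligible free nodes kept on a stack, the stage takes $O(m\sqrt n)$ time.

After this stage, each free $u\in U$ has $p(u)\ge\sqrt N$. By (5.1), the path stage has at most $4\sqrt N$ iterations. Just before an augmentation, each free $u\in U$ has $p(u)\ge D$, so (5.1) also gives $D\le4N$. Dijkstra's algorithm can therefore ignore labels above $4N$ and keep the others in an array of $4N+1$ buckets, as in [6]. It finds $P$ and $\hat d$ in $O(m+N)=O(m)$ time. □

These estimates also show that the potentials within a step are polynomially bounded in $N$. Hence all numbers have $O(l+\log N)=O(\log(nW))$ bits.

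There are $l=O(\log(nW))$ scaling steps. Steps 1 and 3 of the algorithm take $O(m\log n)$ time, as verified in Sect. 6. Together with Theorem 1, this proves our main result.

**Theorem 2** *For a digraph with $n\le m\le n^2$ and arc weights in $\{0,\dots,W\}$, one can find a minimum weight bibranching, or detect that no bibranching exists, deterministically in $O(m\sqrt n\,\log(nW))$ time.*

## 6 Implementation Details

We implement GROW as in [16]. The strong components of $(VG,A_i)$, with the selected arcs between them, always form a forest of out-trees. Indeed, $X_i$ is a root when it is picked. If the tail of $a_i$ lies in another tree, the two trees are linked. Otherwise the components on the tree path from $X_i$ to that tail merge into a new root, and we record them as its children in $\mathcal L_T$.

We keep a list of the roots lying in $T$ and two disjoint-set structures, one for the components and one for the trees. A path to be merged is found by following selected arcs backwards from the tail of $a_i$. These paths have total length $O(n)$, since each of their arcs lowers the number of components by one.

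Each component in $T$ has a heap that holds its entering arcs, keyed by reduced weight. The heap may also hold arcs with both ends in the component; these are discarded when they reach the top. An iteration reads off $a_i$, subtracts $\pi(X_i)$ from all keys of the heap, and melds heaps if components merge. Leftist heaps that store differences of keys support each operation in $O(\log n)$ time [17]. There are $O(m)$ operations, so GROW takes $O(m\log n)$ time. The graph $H^*$ is then built in $O(m)$ time.

For SELECT, we mark the sets that contain the head of an arc of $F\cup C$. For each new head $v$, climb from $\{v\}$ through its ancestors, marking them, and stop on meeting a marked set. Each set is marked at most once, so SELECT takes $O(|F|+n)$ time.

## 7 Conclusions

Problem (BB) reduces in $O(m\log n)$ time to one assignment problem of linear size with the same bound on the weights. In [1, Sect. 7] it was remarked that a reduction to network flows seemed unavailable, and it was asked whether the running time could be lowered. Section 3 supplies such a reduction, and Theorem 2 saves a factor of $\log n$.

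Any other assignment algorithm may be used in step 2. For example, minimum cost flows with polynomially bounded integer demands, capacities, and costs can be computed deterministically in $m^{1+o(1)}$ time [3]. The same bound therefore holds for (BB) when $W=n^{O(1)}$. The proof of Theorem 2 does not use this result.

We have not addressed the other question of [1], which concerns parts of very different sizes. The graph $H^*$ has $\Theta(n)$ nodes even when $S$ is small.
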